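# Possibilities and Limits for Compilations that Preserve Macro Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponentially long plan can sometimes be described by a few nested macros. We ask whether such descriptions survive compilation into a simpler planning formalism. We consider compilations where the new plans project onto exactly the original plans. Macro size must be preserved for every plan up to an exponential length bound fixed at compile time, which can be chosen to cover all optimal plans. We show that CNF preconditions can be compiled into STRIPS in this sense, while DNF preconditions cannot. This reverses the order known for plan length. More generally, a precondition language can be compiled into STRIPS with polynomially many variables, and any number of actions, if and only if a combinatorial parameter, its breadth, is polynomially bounded. We also prove that extending STRIPS with finitely many Boolean tests and assignment functions always yields one of exactly three levels of expressiveness. The separations between the levels are exponential and unconditional. For arbitrary polynomial reductions, which need only preserve the size of the smallest macro plan, we obtain the corresponding separations unless the polynomial hierarchy collapses.

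## 1. Introduction

Translating from a rich language into a simple one is a standard way to reuse algorithms and theorems. In planning the simple language is usually STRIPS, and features like disjunctive preconditions and conditional effects are routinely compiled away (Gazen & Knoblock, 1997). The theory of such compilations measures their cost by plan length (Bäckström, 1995; Nebel, 2000). By that measure, preconditions in disjunctive normal form (DNF) are free, since an action can be split into one copy per disjunct. Preconditions in conjunctive normal form (CNF) add expressive power (Nebel, 1999), and so do conditional effects. These differences vanish, however, if plans may grow polynomially (Nebel, 2000).

Length is a poor measure for plans that are too long to write down. Several classes of instances have exponential plans that can be represented by polynomially many nested macros (Giménez & Jonsson, 2008; Jonsson, 2009). Bäckström and Jonsson (2012) studied such compact representations systematically, proving their upper bounds for the very general formalism FFP and their lower bounds for STRIPS. They end by suggesting that compilations might be judged by the size of compact plans. Later work compares different representations within one formalism (Bäckström, Jonsson, & Jonsson, 2012, 2014). The following question appears not to have been asked: *which features of a planning language can be compiled away without destroying its macro plans?*

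The difficulty is that one macro may be used in exponentially many states. The usual compilations make the plan reveal something about the state, for instance which disjunct is true, so the macro breaks up into many variants. We determine when a better encoding avoids this.

Section 2 defines our compilations. They preserve the set of plans up to auxiliary actions, and they preserve macro size for plans of length at most $2^\ell$, where $\ell$ is a unary parameter. Section 3 gives a general method for constructing them. In Section 4 we characterise the precondition languages that can be compiled into STRIPS with polynomially many variables and any number of actions. For CNF, linear inequalities and symmetric functions the compilation takes polynomial time. For DNF none exists, even with two literals per term. Section 5 shows that general effects cannot be compiled away even with the help of arbitrary preconditions, and classifies all extensions of STRIPS by finitely many tests and assignment functions. These lower bounds are unconditional, and they concern individual plans. Section 6 turns to arbitrary reductions and the smallest macro plan of an instance, where the separations hold under standard complexity assumptions. Section 7 discusses related work and open questions.

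## 2. Preliminaries

We introduce macro plans, planning formalisms and compilations, in that order.

### 2.1 Macro Plans

Sequences are concatenated by juxtaposition, and $\langle\rangle$ is the empty sequence. We write $|X|$ for length or cardinality and $\|X\|$ for encoding size. Polynomials used as bounds have non-negative integer coefficients.

A *macro plan* is a list of rules $X\to YZ$, one for each macro $X$, where $Y$ and $Z$ are actions or earlier macros. It represents the expansion of its last macro. Its *size* is the number of rules and its *depth* is the height of its derivation tree. Let $g(\omega)$ be the least size of a macro plan for $\omega$, with $g(\omega)=0$ if $|\omega|\le1$. We freely use longer rules, since $r$ symbols cost at most $r$ binary rules. Repeating a macro $N$ times costs $O(\log N)$ rules.

**Theorem 1** (Ganardi, Jeż, & Lohrey, 2021, Theorem 1.2). *There is an integer $\gamma$ such that every sequence $\omega$ with $2\le|\omega|\le2^\ell$ has a macro plan of size at most $\gamma g(\omega)$ and depth at most $\gamma\ell$.*

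Our lower bounds use a variant of the substring-counting argument of Charikar et al. (2005). Suppose some actions are *marked*. For $r\ge1$, an *$r$-window* of $\omega$ is a contiguous subsequence that begins and ends with a marked action and contains exactly $r+1$ marked occurrences.

**Lemma 2.** *A sequence $\omega$ has at most $r\,g(\omega)$ different $r$-windows.*

*Proof.* Take an occurrence of a window and the lowest node of the derivation tree that covers it. Let its rule be $X\to YZ$. Some number $j$ of the window's marked occurrences lie in $Y$, where $1\le j\le r$. The window runs from the $j$th last marked action of $Y$ to the $(r+1-j)$th marked action of $Z$. It is thus determined by the rule and $j$. □

### 2.2 Planning

A *state* assigns truth values to a set $V$ of variables. For a consistent set $E$ of literals, $Atoms(E)$ is the set of its variables and $s\ltimes E$ is the state $s$ overwritten by $E$. One set of literals overwrites another in the same way, so $(s\ltimes E)\ltimes D=s\ltimes(E\ltimes D)$.

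Our most general formalism is a Boolean version of FFP, with actions given as circuits (cf. Liberatore, 2005).

**Definition 3.** An *FFP instance* is a tuple $p=\langle V,A,I,G\rangle$, where $I$ is a state and $G$ is a consistent set of literals. Each action $a\in A$ has one circuit for its precondition and one for the successor state. These define a partial function $[\![a]\!]$ on states. For $\omega\in A^*$, the function $[\![\omega]\!]$ applies the actions from left to right. We call $\omega$ a *plan* if $[\![\omega]\!](I)$ is defined and satisfies $G$. The set of plans is denoted $L(p)$.

A *test* is a Boolean function $\varphi$ in some representation that can be evaluated in polynomial time. We assume that $\|\varphi\|$ is at least the arity of $\varphi$.

**Definition 4.** Let $\Phi$ be a set of tests and $B$ a set of Boolean functions. An instance is in STRIPS$[\Phi,B]$ if

1. every precondition is a conjunction of literals and of tests from $\Phi$, each test applied to distinct variables, and
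2. every effect is a set of simultaneous assignments to different variables, each of the form $x:=0$, $x:=1$ or $x:=f(y_1,\dots,y_r)$ with $f\in B$.

We write PRE$[\Phi]$ if $B=\varnothing$, EFF$[B]$ if $\Phi=\varnothing$, and STRIPS if both are empty. PRE denotes PRE$[\Phi]$ with all circuits as tests. In PRE[2-DNF] the tests are DNF formulae with at most two literals per term.

Effects in PRE are unconditional. Hence every sequence has a *net effect* $E$ such that its result, when defined, is $s\ltimes E$. In STRIPS, a sequence that is executable somewhere is executable exactly where a certain consistent set of literals holds. With $m$ variables, such sequences therefore define at most $9^m$ partial functions.

### 2.3 Compilations

**Definition 5.** A *simulation* of $p=\langle V,A,I,G\rangle$ is an instance $p'$, with actions $A'$, together with a labelling $h:A'\to A\cup\{\langle\rangle\}$ such that $h(L(p'))=L(p)$. Here $h$ is applied to a sequence action by action. A plan $\omega'$ for $p'$ is a *lift* of $h(\omega')$.

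This covers splitting an action into copies as well as executing it in several steps. Nothing is assumed about how states are encoded. We always have $g(h(\omega'))\le g(\omega')$, so only the other direction is at issue.

**Definition 6.** Let $\mathcal X$ and $\mathcal Y$ be classes of instances.

1. $\mathcal X$ *compiles into* $\mathcal Y$, written $\mathcal X\preceq\mathcal Y$, if there are a polynomial $q$ and an algorithm as follows. Given $p\in\mathcal X$ and $\ell\ge1$, it computes a simulation in $\mathcal Y$ in time $Q=q(\|p\|+\ell)$. Every plan $\omega$ for $p$ with $|\omega|\le2^\ell$ has a lift $\omega'$ with $g(\omega')\le Q\cdot(g(\omega)+1)$ and $|\omega'|\le2^Q$.
2. $\mathcal X$ *weakly compiles into* $\mathcal Y$, written $\mathcal X\preceq_w\mathcal Y$, if there is a polynomial $q$ as follows. For all $p\in\mathcal X$ and $\ell\ge1$ there is a simulation in $\mathcal Y$ with at most $q(\|p\|+\ell)$ variables, in which every plan $\omega$ for $p$ with $|\omega|\le2^\ell$ has a lift $\omega'$ with $g(\omega')\le q(\|p\|+\ell+g(\omega))$.

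We write $\mathcal X\equiv\mathcal Y$ if each class compiles into the other.

The choice $\ell=|V|$ covers all plans that do not repeat a state, and hence all optimal plans. A weak compilation may use any number of actions and need not be computable. This is the notion that our unconditional lower bounds exclude.

**Observation 7.** *The relation $\preceq$ is transitive and implies $\preceq_w$. If $\mathcal X\preceq\mathcal Y\preceq_w\mathcal Z$, then $\mathcal X\preceq_w\mathcal Z$.*

To compose two compilations, apply the second with length parameter $Q$ and compose the labellings.

## 3. Compiling with Summaries

Splitting actions fails already for clauses with two literals. For $1\le j\le k$, let $test_j$ have precondition $x_j\vee y_j$ and no effect. Let $a_j$ and $b_j$ set $(x_j,y_j)$ to $(1,0)$ and $(0,1)$ respectively, and let $\#$ do nothing. Define
$$N_0=\#\,test_1\cdots test_k\,\#,\qquad N_j=a_jN_{j-1}b_jN_{j-1}.$$
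Then $g(N_k)=O(k)$. After splitting, every test names its true literal. With $\#$ marked, the lift has at least $2^k$ different 1-windows, so it needs $2^k$ macros.

The remedy is to let a macro compute a description of its own behaviour without looking at the current state.

**Definition 8.** A *summary system* of *length* $b$ for $p$ is a set $\Sigma\subseteq\{0,1\}^b$, where each $\sigma\in\Sigma$ denotes a partial function $[\![\sigma]\!]$ on states, together with

1. an element $\iota$ that denotes the identity,
2. an element $\sigma_a$ that denotes $[\![a]\!]$, for each action $a$, and
3. an operation $*$ on $\Sigma$ such that $\sigma*\tau$ denotes $[\![\sigma]\!]$ followed by $[\![\tau]\!]$.

A class has *small summaries* if its instances have summary systems of polynomial length. It has *efficient summaries* if, in addition, $\iota$, $\sigma_a$, $\sigma*\tau$ and $[\![\sigma]\!](s)$ are computable in polynomial time given $p$, including whether the last is defined.

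**Theorem 9.** *Let $\mathcal X$ be a class of FFP instances.*

*a) If $\mathcal X$ has efficient summaries, then $\mathcal X\preceq$ STRIPS.*

*b) If $\mathcal X$ has small summaries, then $\mathcal X\preceq_w$ STRIPS.*

*c) If $\mathcal X$ has efficient summaries once all preconditions are deleted, then $\mathcal X\preceq$ PRE.*

All three parts use the same stack machine.

**Construction 10.** Let $d=\gamma\ell$. The machine has $b$-bit registers $R_0,\dots,R_d$ and a current level. It starts at level 0 with $R_0=\iota$ and with an atom $goal$ false. Its operations are given in Table 1.

| Operation | Level before | Assignment | Level after |
|---|---|---|---|
| $emit_i^a$ | $i$ | $R_i:=R_i*\sigma_a$ | $i$ |
| $push_i$ | $i<d$ | $R_{i+1}:=\iota$ | $i+1$ |
| $pop_i$ | $i>0$ | $R_{i-1}:=R_{i-1}*R_i$ | $i-1$ |
| $stop$ | $0$ | $goal:=$ whether $[\![R_0]\!](I)$ is defined and satisfies $G$ | halted |

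Table 1: Operations for Construction 10.

Given a circuit for each assignment, we obtain a STRIPS instance $p'$ with goal $\{goal\}$ as follows. Control atoms record the level and the progress of the current operation. An operation begins with a start action, evaluates its circuit gate by gate into scratch variables, and copies the result bit by bit. Each such step has one action for every combination of values of its at most two inputs. The start action of $emit_i^a$ has label $a$, and all other actions have label $\langle\rangle$.

Scratch variables are written before they are read. The action sequence for an operation therefore depends only on the operation and on the contents of the registers on the right-hand side of its assignment.

*Proof of Theorem 9.* a) The circuits have polynomial size and $p'$ can be computed in polynomial time. Suppose the machine is at level $i$, between operations, and the labels so far spell $\omega$. Then applying $[\![R_0]\!],\dots,[\![R_i]\!]$ in order gives $[\![\omega]\!]$. This holds initially and is preserved by $emit$, $push$ and $pop$. Every plan for $p'$ ends with a successful $stop$, so its labels form a plan for $p$. Conversely, any plan for $p$ can be emitted at level 0. Hence $p'$ is a simulation.

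Plans of length at most 1 have lifts of polynomial length. Let $2\le|\omega|\le2^\ell$, and take a macro plan for $\omega$ as in Theorem 1. For every action or macro $X$ of height at most $d-i$, define $T_i(X)$ by $T_i(a)=emit_i^a$ and, for a rule $X\to YZ$,
$$T_i(X)=push_i\;T_{i+1}(Y)\;pop_{i+1}\;push_i\;T_{i+1}(Z)\;pop_{i+1}.$$
Also define $\tau(a)=\iota*\sigma_a$ and $\tau(X)=(\iota*\tau(Y))*\tau(Z)$.

Start $T_i(X)$ at level $i$ with $R_i=\iota$. By induction, it emits the expansion of $X$, leaves the lower registers unchanged and ends at level $i$ with $R_i=\tau(X)$. Every $emit$ reads $\iota$. The two displayed pops read $(\iota,\tau(Y))$ and $(\iota*\tau(Y),\tau(Z))$. Thus $T_i(X)$ is the same STRIPS sequence wherever it is used, and we can make it a macro.

Let $K$ be a polynomial bound on the number of actions in one operation, and let $S$ be the last macro. The lift $T_0(S)\,stop$ has length $O(K|\omega|)$ and macro size $O(Kd(g(\omega)+|A|))$.

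b) Implement each operation by a single action for every possible content of the registers it reads. This uses $O(db)$ variables, and the argument above applies with $K=1$.

c) Use the summaries for the instance without preconditions. Give the start action of $emit_i^a$ one more test: the precondition of $a$ must hold in the state obtained from $I$ by applying $[\![R_0]\!],\dots,[\![R_i]\!]$. This is a polynomial-size circuit, and by the invariant it checks the correct state. The lifts are the same sequences as in a). □

## 4. Preconditions

Whether a precondition language can be compiled away depends on a single parameter.

**Definition 11.** The *breadth* $br(\varphi)$ of a test is the largest $t$ for which its arguments can be divided into two parts, with assignments $y_1,\dots,y_t$ to the first part and $x_1,\dots,x_t$ to the second, such that
$$\varphi(y_i,x_j)=0\iff i=j.$$

A linear inequality has breadth at most 1. Indeed, if the weighted sums for $(y_1,x_1)$ and $(y_2,x_2)$ are both below the threshold, then so is one of the sums for $(y_1,x_2)$ and $(y_2,x_1)$. Literals and clauses are special cases. On the other hand, the test $y\ne x$ on two $n$-bit vectors has breadth $2^n$, although it is a 2-DNF formula with $2n$ terms.

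**Theorem 12.** *For every set $\Phi$ of tests, PRE$[\Phi]\preceq_w$ STRIPS if and only if there is a polynomial $q$ such that $br(\varphi)\le q(\|\varphi\|)$ for all $\varphi\in\Phi$.*

We treat the two directions separately.

### 4.1 Small Breadth

**Lemma 13.** *If the breadth of the tests in $\Phi$ is polynomially bounded, then PRE$[\Phi]$ has small summaries.*

*Proof.* Let $p$ have $n$ variables. Let $T$ be the set of all conjuncts in its preconditions, viewed as functions of the whole state. Adding unused arguments does not change the breadth.

An *obligation* is a pair $(\varphi,D)$, where $\varphi\in T$ and $D$ is a consistent set of literals. A state $s$ *meets* it if $\varphi(s\ltimes D)=1$. A summary is a pair $(E,O)$, where $E$ is a consistent set of literals and $O$ is a set of obligations. We require that the sets $Atoms(D)$ occurring in $O$ form a chain of subsets of $Atoms(E)$. The summary maps $s$ to $s\ltimes E$ if $s$ meets all of $O$, and is otherwise undefined.

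Let $\iota=(\varnothing,\varnothing)$. Let $\sigma_a$ consist of the effect of $a$ and the obligations $(\varphi,\varnothing)$ for the conjuncts of its precondition. Then $(E,O)$ followed by $(E',O')$ is denoted by
$$\bigl(E\ltimes E',\;O\cup\{(\varphi,E\ltimes D)\mid(\varphi,D)\in O'\}\bigr).$$
The chain condition is preserved, since the old sets lie within $Atoms(E)$ and the new ones form a chain of sets containing it.

It remains to keep the number of obligations small. Group them by $\varphi$ and $Atoms(D)$. By the chain condition there are at most $|T|(n+1)$ groups. Complete the definition of $*$ by replacing each group with a minimal subset that is met by the same states. Let $(\varphi,D_1),\dots,(\varphi,D_t)$ be such a subset, with $Atoms(D_i)=W$. By minimality, for each $i$ there is an assignment to $V-W$ that violates the $i$th obligation and no other. Hence $t\le br(\varphi)$, and summaries of polynomial length suffice. □

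**Corollary 14.** *Let $\Phi$ consist of all linear inequalities with integer weights in binary and all symmetric functions. Then PRE$[\Phi]$ has efficient summaries and PRE$[\Phi]\preceq$ STRIPS. In particular, CNF preconditions compile into STRIPS.*

*Proof.* Only the reduction of groups needs an algorithm. For an inequality $\sum w_xx\ge\theta$, keep one obligation whose $D$ contributes least to the sum. For a symmetric function, keep one obligation for each number of arguments that $D$ makes true. The result is equivalent to the group and has at most $n+1$ members. Now apply Theorem 9a. □

### 4.2 Large Breadth

**Construction 15.** Let $\varphi$ be a test of arity $r$, with a division of its arguments that attains its breadth, and let $k\ge1$. The instance $p(\varphi,k)$ has a block $Y$ of variables for the first part and blocks $X_1,\dots,X_k$ for the second. All variables are initially false and the goal is empty. The actions are:

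- for each literal, an action with no precondition and that literal as effect;
- for $1\le j\le k$, an action $test_j$ with precondition $\varphi(Y,X_j)$ and no effect;
- an action $\#$ with neither precondition nor effect.

We write $[X:=x]$ for a sequence of at most $r$ actions that loads $x$ into block $X$.

**Lemma 16.** *Let $(p',h)$ be a STRIPS simulation of $p(\varphi,k)$ with at most $m$ variables, where $1\le m\le br(\varphi)/16$. Then $p(\varphi,k)$ has a plan $\omega$ with $g(\omega)=O(mkr)$ and $|\omega|\le2^{O(kr)}$ such that $g(\omega')\ge2^k$ for every lift $\omega'$. The hidden constants are absolute.*

*Proof.* Let $t=16m$, and take $y_1,\dots,y_t$ and $x_1,\dots,x_t$ as in Definition 11. The $x_i$ are distinct, so $t\le2^r$. For $F\subseteq\{1,\dots,t\}$, define
$$N_0=\#\,\Bigl(\prod_{i\in F}[Y:=y_i]\,test_1\cdots test_k\Bigr)\,\#,\qquad N_j=\prod_{i\notin F}\bigl([X_j:=x_i]\,N_{j-1}\bigr),$$
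where products denote concatenation. The sequence $\omega_F=N_k$ runs $N_0$ once for every tuple $(i_1,\dots,i_k)$ of indices outside $F$, with $X_j$ holding $x_{i_j}$. All its tests succeed, so it is a plan. It has macro size $O(tkr)$ and length $O(t^{k+1}(r+k))\le2^{O(kr)}$.

We now choose $F$. Let $\theta$ be one of the at most $9^m$ partial functions defined by executable sequences of $p'$. Let $J(\theta)$ be the set of indices $i$ for which $p'$ has a plan $uzv$ such that $[\![z]\!]=\theta$ and some block $X_j$ holds $x_i$ after $h(u)$. These sets do not depend on $F$.

Pick $F$ uniformly at random. The probability that it misses some $J(\theta)$ with more than $4m$ members is at most $9^m2^{-4m-1}<1/2$. The probability that $|F|\le8m$ is at least $1/2$. We can therefore fix $F$ with $|F|\le8m$ that intersects every $J(\theta)$ with more than $4m$ members.

Let $z$ be an executable sequence of $p'$ with $h(z)=N_0$. We claim that $J([\![z]\!])$ is disjoint from $F$. Let $i\in J([\![z]\!])$ be witnessed by a plan $u\tilde zv$ and a block $X_j$. Since $[\![z]\!]=[\![\tilde z]\!]$, the sequence $uzv$ is also a plan. Hence $h(u)N_0h(v)$ is a plan for $p(\varphi,k)$. If $i\in F$, this plan executes $test_j$ with $Y=y_i$ and $X_j=x_i$, which is impossible. The claim follows, and so $|J([\![z]\!])|\le4m$.

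Finally, take a lift $\omega'$ of $\omega_F$ and mark the actions labelled $\#$. Each of the at least $(8m)^k$ tuples corresponds to a 1-window $z$ with $h(z)=N_0$, and all indices of the tuple belong to $J([\![z]\!])$. One sequence $z$ thus serves at most $(4m)^k$ tuples. There are consequently at least $2^k$ different 1-windows, and Lemma 2 gives $g(\omega')\ge2^k$. □

*Proof of Theorem 12.* Polynomial breadth is sufficient by Lemma 13 and Theorem 9b.

Conversely, suppose there is a weak compilation with polynomial $q$. Let $\varphi\in\Phi$ and $k=\|\varphi\|$. Choose $\ell=O(k^2)$ so that $2^\ell$ covers the length bound in Lemma 16, which does not depend on $m$. Let $m=q(\|p(\varphi,k)\|+\ell)$, which is polynomially bounded in $k$. If $br(\varphi)\ge16m$, then the lemma shows that $2^k$ is at most a fixed polynomial in $k$. Hence $br(\varphi)<16m$ whenever $k$ is large enough. For the remaining tests, $br(\varphi)\le2^k$ is bounded by a constant. □

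Taking $\varphi$ to be $y\ne x$ on $n$-bit vectors, with $k=n$, gives the following.

**Corollary 17.** *PRE[2-DNF] does not weakly compile into STRIPS. There are polynomial-size instances with $n(n+1)$ variables such that, in every STRIPS simulation with $m\le2^{n-4}$ variables, some plan of macro size $O(mn^2)$ has only lifts of macro size at least $2^n$.*

## 5. Effects

We first show that there is a level above PRE, and then that finite extensions of STRIPS produce no further levels.

### 5.1 General Effects

**Theorem 18.** *FFP does not weakly compile into PRE.*

The previous argument does not apply, since a sequence in PRE can have any of doubly exponentially many domains. We count net effects instead. We also use bijective actions, which force a simulation to keep track of the original state.

**Construction 19.** Identify the $n$-bit vectors with the field $\mathbb F$ of order $2^n$, so that addition is bitwise. The FFP instance $p_n$ has two $n$-bit registers $t$ and $c$, and the following actions without preconditions:

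- $mul$ sets $c:=c\cdot t$ if $t\ne0$, and otherwise does nothing;
- $flip_j$ negates bit $j$ of $c$, for $1\le j\le n$;
- $next$ increments $t$, read as an integer, modulo $2^n$.

Initially $t$ is the integer 1 and $c=0$. The goal is $t=c=0$.

The size of $p_n$ is polynomial in $n$, and every action permutes the states.

**Lemma 20.** *Let $(p',h)$ be a simulation of $p_n$ in PRE with at most $m$ variables, where $m\ge1$ and $9m^2\le2^n$. Then $p_n$ has a plan $\omega$ with $g(\omega)=O(m^2n)$ and $|\omega|\le2^{O(n)}$ such that $g(\omega')\ge2^n/(54m^3)$ for every lift $\omega'$.*

*Proof.* Let $r=3m$ and $d=r^2$. For a polynomial $P(t)=\sum_{i=1}^d\alpha_it^{d-i}$ over $\mathbb F$, define a sequence $H_P$ as follows. For $i=1,\dots,d$ it executes $mul$ and then adds $\alpha_i$ to $c$ by flips. It ends with $next$. If $t\neq0$, then $H_P$ replaces $c$ by $ct^d+P(t)$ and increments $t$.

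Let $\omega_P$ consist of $2^n-1$ copies of $H_P$, followed by flips that clear $c$. This is a plan of macro size $O(dn)$. Its length is $2^{O(n)}$, since $d\le2^n$.

Call a state $w$ of $p'$ *useful* if some plan passes through it. For such a state, define $\delta(w)=[\![h(u)]\!](I)$, where $u$ is any sequence from the initial state of $p'$ to $w$. This is well defined. If $u_1$ and $u_2$ both reach $w$, and $v$ leads from $w$ to the goal, then $h(u_1)h(v)$ and $h(u_2)h(v)$ both end in the only goal state of $p_n$. Since $[\![h(v)]\!]$ is injective, $h(u_1)$ and $h(u_2)$ reach the same state.

A *grid* consists of states $w_1,\dots,w_r$ of $p'$ and consistent sets of literals $E_1,\dots,E_r$. Put $E_0=\varnothing$. The grid *fits* $P$ if all states $w_i\ltimes E_j$ are useful and the values $(t_{ij},c_{ij})=\delta(w_i\ltimes E_j)$ satisfy the following:

1. the $r^2$ elements $t_{ij}$ with $1\le i\le r$ and $0\le j<r$ are distinct, and
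2. $P(t_{ij})=c_{i,j+1}+c_{ij}t_{ij}^{\,d}$ for these $i$ and $j$.

A grid fits at most one polynomial of degree less than $d$, since it prescribes $d$ values. There are at most $6^{mr}<2^d$ grids but $2^{nd}$ such polynomials. Fix a $P$ that no grid fits.

Take a lift $\omega'$ of $\omega_P$ and mark the actions labelled $next$. Consider the $r$-windows that run from marked occurrence number $1+kr$ to number $1+(k+1)r$, for $k=0,1,\dots$. There are $\lfloor(2^n-2)/r\rfloor\ge2^{n-1}/r$ of them.

Suppose $r$ of these windows are the same sequence $z$. Let $w_i$ be the state just after the first action of the $i$th one. Let $E_j$ be the net effect of the part of $z$ from its second action up to and including its $(j+1)$th marked action. Effects are unconditional, so $w_i\ltimes E_j$ is the state after that marked action in the $i$th window. Hence $\delta(w_i\ltimes E_j)$ is the state of $p_n$ after the corresponding copy of $H_P$. For $j<r$ these states are the starting states of $r^2$ different copies of $H_P$. Their values of $t$ are distinct and non-zero, so the grid fits $P$. This is a contradiction.

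There are thus at least $2^{n-1}/r^2$ different $r$-windows. Lemma 2 gives $g(\omega')\ge2^{n-1}/r^3=2^n/(54m^3)$. □

*Proof of Theorem 18.* Apply a supposed weak compilation to $p_n$, with $\ell=O(n)$ large enough for Lemma 20. Then $m$, $g(\omega)$ and the macro size of some lift are all polynomially bounded in $n$. This contradicts the lemma for large $n$. □

### 5.2 Finite Extensions of STRIPS

A Boolean function is *affine* if it is a sum modulo 2 of some of its arguments and a constant. We call it a *disjunction* if it is constant or the disjunction of some of its arguments, and similarly for *conjunction*.

**Theorem 21.** *Let $\Phi$ and $B$ be finite, and let $\mathcal X=$ STRIPS$[\Phi,B]$.*

1. *If all functions in $B$ are affine, then $\mathcal X\equiv$ STRIPS.*
2. *Otherwise, if all are disjunctions or all are conjunctions, then $\mathcal X\equiv$ PRE $\equiv$ PRE[2-DNF].*
3. *In all other cases, $\mathcal X\equiv$ FFP.*

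*Each level compiles into the next, and no level weakly compiles into an earlier one.*

For example, toggling, adding and deleting $x$ on condition $y$ compute $x\oplus y$, $x\vee y$ and $x\wedge\overline y$. These three functions give the three different levels.

For the proof we need to implement actions by fixed sequences, which may be exponentially long.

**Lemma 22.** *Let $\mathcal Y=$ STRIPS$[\Phi,B]$ for arbitrary $\Phi$ and $B$. Suppose that from $p\in\mathcal X$ we can compute in polynomial time an instance $\hat p\in\mathcal Y$ and, for each action $a$ of $p$, a macro plan for a non-empty sequence $\pi_a$, such that*
$$a_1\cdots a_k\in L(p)\iff\pi_{a_1}\cdots\pi_{a_k}\in L(\hat p).$$
*Then $\mathcal X\preceq\mathcal Y$.*

*Proof.* We add a controller that permits only concatenations of the sequences $\pi_a$. Let $S_a$ be the symbol that expands to $\pi_a$. Introduce atoms $idle$ and $run_a$, atoms $in(X)$ and $out(X)$ for each macro or action $X$ of $\hat p$, and atoms $X^1,X^2$ for each macro. Of these, only $idle$ is initially true, and we add it to the goal.

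Write $P\leadsto Q$ for the action that requires and deletes the atoms $P$ and adds the atoms $Q$. For each $a$ and each rule $X\to YZ$, add
$$idle\leadsto run_a,in(S_a)\qquad\qquad run_a,out(S_a)\leadsto idle$$
$$in(X)\leadsto X^1,in(Y)\qquad X^1,out(Y)\leadsto X^2,in(Z)\qquad X^2,out(Z)\leadsto out(X).$$
Every action $b$ of $\hat p$ is changed so that it also requires and deletes $in(b)$ and adds $out(b)$. The first displayed action has label $a$, and all other actions have label $\langle\rangle$.

Exactly one of the atoms $idle$, $in(\cdot)$ and $out(\cdot)$ is true at any time. The true atoms among $run_a$, $X^1$ and $X^2$ record the pending calls. Since the rules are acyclic, these calls wait for different symbols. Hence, once $a$ is chosen, there is at most one way to continue, and it executes $\pi_a$ before $idle$ is restored. We therefore have a simulation.

A lift replaces each $a$ by a fixed sequence of polynomial macro size. This adds a polynomial to the macro size and multiplies the length by at most an exponential. □

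We say that $B$ *expresses* a function if that function is a composition of constants and members of $B$.

**Lemma 23.** *a) PRE $\preceq$ PRE[2-DNF]. b) If $B$ expresses $\vee$ or $\wedge$, then PRE[2-DNF] $\preceq$ EFF$[B]$. c) If $B$ expresses both, then FFP $\preceq$ EFF$[B]$.*

*Proof.* In each case we apply Lemma 22.

a) Write the precondition of $a$ as a circuit with two-input gates $1,\dots,c$, the last being the output. Give gate $i$ new variables $u_i,v_i,z_i$. Let $\psi$ say that $z_c$ is true, or that some $u_i$ or $v_i$ differs from the corresponding input of gate $i$. Each such input is a state variable or an earlier $z_j$, so $\psi$ is in 2-DNF.

Let $M_{c+1}$ be an action that only tests $\psi$. Let $M_i$ go through the four rows of the truth table of gate $i$, each time writing the row into $(u_i,v_i,z_i)$ and then running $M_{i+1}$. Then $M_1$ has macro size $O(c)$ and tests $\psi$ for every choice of rows. Exactly one choice agrees with the wiring, and for that choice $z_c$ is the value of the circuit. Hence $M_1$ is executable if and only if the precondition holds. Let $\pi_a$ be $M_1$ followed by an action with the effect of $a$.

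b) Suppose $B$ expresses $\vee$. Then $z:=u\vee v$ can be carried out by a fixed sequence of assignments with scratch variables. Keep one variable for each literal, and let effects update both polarities.

A formula $t_1\vee\dots\vee t_c$ with non-empty terms holds if and only if every choice of one literal from each term contains a true literal. Take new variables $z_0,\dots,z_c$, with $z_0$ false. Let $M_{c+1}$ test the literal $z_c$. Let $M_i$ go through the literals $\lambda$ of $t_i$, each time executing $z_i:=z_{i-1}\vee\lambda$ and then $M_{i+1}$. Then $M_1$ has macro size $O(c)$ and is executable exactly when the formula holds. Let $\pi_a$ check each conjunct of the precondition in this way and then apply the effect. If $B$ expresses $\wedge$ instead, exchange true and false throughout.

c) Again keep one variable for each literal, and also one for each polarity of each gate. By De Morgan's laws, the circuits of $a$ can be evaluated by a fixed sequence of $\wedge$- and $\vee$-assignments. Let $\pi_a$ do this, test the output of the precondition circuit, and copy the successor state back with assignments $x:=z\vee z$. □

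*Proof of Theorem 21.* In case 1, let $r\ge1$ bound the arities in $\Phi$ and let $n=|V|$. Every conjunct of a precondition says that some polynomial of degree at most $r$ over GF(2) vanishes. Let a summary be a pair $(M,P)$, where $M$ is an affine map on states and $P$ is a linearly independent set of multilinear polynomials of degree at most $r$. It denotes $M$ restricted to the common zeros of $P$.

The product of $(M,P)$ and $(M',P')$ consists of $M'\circ M$ and a basis for the span of $P\cup\{f\circ M\mid f\in P'\}$, computed with $x^2=x$. Affine substitution does not increase the degree, so the basis has at most $(n+1)^r$ members. These summaries are efficient, and Theorem 9a gives $\mathcal X\preceq$ STRIPS. The converse holds by inclusion.

In case 2, suppose all functions are disjunctions. After any action sequence, each variable is a disjunction of old values or a constant. Such maps take $O(n^2)$ bits and can be composed and evaluated in polynomial time. Theorem 9c gives $\mathcal X\preceq$ PRE. Some function in $B$ is not affine, so it depends on at least two arguments and $B$ expresses $\vee$. Lemma 23 gives PRE $\preceq$ PRE[2-DNF] $\preceq\mathcal X$. Conjunctions are symmetric.

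In case 3 we use Post's (1941) classification. Exactly seven classes of Boolean functions contain the projections and both constants and are closed under composition. They are the projections and constants, the functions depending on at most one argument, the affine functions, the disjunctions, the conjunctions, the monotone functions, and all functions. The first five do not contain $B$, so $B$ expresses both $\wedge$ and $\vee$. Lemma 23c gives FFP $\preceq\mathcal X$, and the converse holds by inclusion.

The last claim follows from STRIPS $\subseteq$ PRE $\subseteq$ FFP, Corollary 17, Theorem 18 and Observation 7. □

## 6. Problem Reformulation

One may be content with less than a simulation. The new instance could be unrelated to the old one, provided it has some small macro plan whenever the old one does. For solvable $p$, let $g^*(p)$ be the minimum of $g(\omega)$ over all plans, of any length.

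**Definition 24.** A *macro reduction* is a polynomial-time map $R$ such that $R(p)$ is solvable if and only if $p$ is, and in that case $g^*(R(p))$ is polynomially bounded in $\|p\|+g^*(p)$.

**Theorem 25.** *a) If $\mathcal X\subseteq$ PRE and $\mathcal X\preceq$ STRIPS, then there is a macro reduction from $\mathcal X$ to STRIPS. This holds in particular for CNF preconditions.*

*b) If there is a macro reduction from PRE[2-DNF] to STRIPS, then $\mathbf{NP}=\mathbf{coNP}$.*

*c) If there is a macro reduction from FFP to PRE, then $\mathbf{PSPACE}=\mathbf\Sigma_2^p$.*

Excluding these reductions unconditionally would prove $\mathbf P\ne\mathbf{PSPACE}$, since otherwise a reduction could simply solve the instance. For part a) we must show that very long plans give no essential advantage.

**Lemma 26.** *If $p\in$ PRE has $n$ variables and a macro plan of size $s\ge1$, then it has a plan $\omega$ with $g(\omega)\le s(s+1)^2$ and $|\omega|\le(s+1)^{2n}$.*

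*Proof.* Let $W(X)$ be the set of variables assigned in the expansion of $X$. We replace each macro $X$ by a sequence $\hat X$ that is executable wherever $X$ is, with the same result. If $W(X)=\varnothing$, let $\hat X$ be empty.

Otherwise, expand $X$, and recursively all macros $Y$ with $W(Y)=W(X)$. The leaves of the resulting tree are actions, or macros that assign fewer variables. Each boundary between consecutive leaves separates the two children of one internal node. Call it a *checkpoint* if the left child $Y$ is also internal, and name it $Y$. Since $Y$ assigns all of $W(X)$, the state at a checkpoint depends only on its name and on the state where $X$ started.

Consider a boundary that is not a checkpoint. If the right child of its node is internal, then the next boundary belongs to a descendant of that node. If the right child is a leaf, then the next boundary, if any, is a checkpoint. A run of non-checkpoints therefore lies on one branch and has length at most $s$. The checkpoints thus divide the leaves into pieces of at most $s+1$ symbols.

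While two checkpoints have the same name, delete everything between them. This preserves executability and the result, and leaves at most $s+1$ pieces. Obtain $\hat X$ by replacing each remaining macro $Y$ with $\hat Y$. Each new rule has at most $(s+1)^2$ symbols, and the rules are nested at most $n$ deep. □

*Proof of Theorem 25.* a) A shortest plan shows that $g^*(p)<2^n$. By Lemma 26 there is a plan of length at most $2^{2n^2}$ whose macro size is polynomial in $g^*(p)$. Apply the compilation with $\ell=2n^2$.

b) Given a formula $\varphi(x_1,\dots,x_n)$, build a binary counter with $n+1$ bits that starts at zero and has goal $x_{n+1}$. Action $a_i$ requires $\overline{x_i},x_{i-1},\dots,x_1$ and $\varphi$, and it sets $x_i$ and clears the lower bits. The instance is solvable if and only if $\varphi$ is a tautology. In that case $C_na_{n+1}$ is a plan, where $C_0=\langle\rangle$ and $C_i=C_{i-1}a_iC_{i-1}$. It has length $2^n$ and macro size $O(n)$.

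Apply Lemma 23a with $\ell=n$, and then the reduction. The resulting STRIPS instance has a polynomial macro plan if $\varphi$ is a tautology, and no plan otherwise. We can guess this macro plan and verify it in polynomial time by computing the summaries of Corollary 14 rule by rule. Tautology is therefore in $\mathbf{NP}$.

c) Encode a polynomial-space deterministic machine and its input as an FFP instance with $N$ variables and one action $a$. This action performs one step and leaves halting configurations unchanged, and the goal is acceptance. The instance is solvable if and only if $a^{2^N}$ is a plan, and $g(a^{2^N})\le N$. After the reduction, guess a polynomial macro plan and check universally that the precondition holds at every position and that the goal holds at the end. The state at a given position is computable in polynomial time from the lengths and net effects of the macros. Acceptance is therefore in $\mathbf\Sigma_2^p$. □

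## 7. Discussion

We comment on plan explanation, place the results among earlier work, and list some open questions.

### 7.1 Plan Explanation

Bäckström and Jonsson (2012, Section 7.3) propose merging actions that serve the same purpose, so that the abstracted plan can be compressed with macros. Their example includes merging the actions that each verify that some clause is false. These actions have the same effect, so the merged action has a DNF precondition.

Our results show that such merging adds expressive power. By Lemma 23a, DNF preconditions compress as well as arbitrary circuit preconditions. By Corollary 17, this compression cannot in general be recovered by any STRIPS simulation with polynomially many variables.

### 7.2 Additional Related Work

The closest framework is that of Nebel (1999, 2000). His compilations preserve solvability and plan length, and they translate initial states and goals in a modular way. Ours preserve individual plans but may depend on the whole instance. For compressed strings, it is known that a finite transducer preserves grammar size up to a factor depending on its number of states (Bertoni, Choffrut, & Radicioni, 2008). In planning that number is exponential, and Theorem 9 shows when it can be avoided.

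Several ingredients have earlier sources. Treating a STRIPS sequence as one action goes back to Fikes, Hart, and Nilsson (1972), and procedure summaries are standard in program analysis (Sharir & Pnueli, 1981). Bases of low-degree polynomials have been used to analyse affine programs (Müller-Olm & Seidl, 2004) and to sparsify constraints (Jansen & Pieterse, 2019). Breadth is a two-block relative of non-redundancy in constraint satisfaction (Bessiere, Carbonnel, & Katsirelos, 2020). The exchange step in Lemma 16 is a rectangle argument of the kind used in communication complexity, and Lemma 23a adapts the Tseitin encoding.

### 7.3 Conclusions and Open Questions

Table 2 summarises the classification under the compilations of Definition 6.

| Level | Preconditions (with unconditional effects) | Finite sets of assignment functions |
|---|---|---|
| STRIPS | CNF, linear inequalities, symmetric functions | all affine |
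| PRE | 2-DNF, DNF, circuits | all disjunctions or all conjunctions, not all affine |
| FFP | none | all other sets |

Table 2: The three levels.

Theorem 12 counts only variables. We do not know which languages of polynomial breadth can also be compiled in polynomial time. Lemma 26 needs unconditional effects, so we also do not know whether there is a macro reduction from affine effects to STRIPS when plan length is unrestricted. Finally, our question can be asked for the random-access representations of Bäckström and Jonsson. Lemma 2 has no counterpart there, and we leave open whether DNF preconditions can then be compiled away.

## References

Bäckström, C. (1995). Expressive equivalence of planning formalisms. *Artificial Intelligence, 76*, 17–34.

Bäckström, C., Jonsson, A., & Jonsson, P. (2012). Macros, reactive plans and compact representations. In *Proc. ECAI*.

Bäckström, C., Jonsson, A., & Jonsson, P. (2014). Automaton plans. *JAIR, 51*, 255–291.

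Bäckström, C., & Jonsson, P. (2012). Algorithms and limits for compact plan representations. *JAIR, 44*, 141–177.

Bertoni, A., Choffrut, C., & Radicioni, R. (2008). Literal shuffle of compressed words. In *Proc. IFIP TCS*.

Bessiere, C., Carbonnel, C., & Katsirelos, G. (2020). Chain length and CSPs learnable with few queries. In *Proc. AAAI*.

Charikar, M., Lehman, E., Liu, D., Panigrahy, R., Prabhakaran, M., Sahai, A., & Shelat, A. (2005). The smallest grammar problem. *IEEE Transactions on Information Theory, 51*(7).

Fikes, R., Hart, P., & Nilsson, N. (1972). Learning and executing generalized robot plans. *Artificial Intelligence, 3*.

Ganardi, M., Jeż, A., & Lohrey, M. (2021). Balancing straight-line programs. *Journal of the ACM, 68*(4). Theorem numbering as in arXiv:1902.03568.

Gazen, B., & Knoblock, C. (1997). Combining the expressivity of UCPOP with the efficiency of Graphplan. In *Proc. ECP*.

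Giménez, O., & Jonsson, A. (2008). The complexity of planning problems with simple causal graphs. *JAIR, 31*.

Jansen, B., & Pieterse, A. (2019). Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory, 11*(4).

Jonsson, A. (2009). The role of macros in tractable planning. *JAIR, 36*, 471–511.

Liberatore, P. (2005). Complexity issues in finding succinct solutions of PSPACE-complete problems. arXiv preprint.

Müller-Olm, M., & Seidl, H. (2004). Precise interprocedural analysis through linear algebra. In *Proc. POPL*.

Nebel, B. (1999). What is the expressive power of disjunctive preconditions? In *Proc. ECP*.

Nebel, B. (2000). On the compilability and expressive power of propositional planning formalisms. *JAIR, 12*, 271–315.

Post, E. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

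Sharir, M., & Pnueli, A. (1981). Two approaches to interprocedural data flow analysis. In *Program Flow Analysis: Theory and Applications*. Prentice-Hall.
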